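# Recovering the Newton direction without the Hessian: The role of negative curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Newton direction can be modeled from function values and Hessian-vector products either directly or through a model of the Hessian. We ask how much information the direct recovery can save when the Hessian is indefinite. Let $\nu$ be the smaller of the numbers of positive and negative eigenvalues of the Hessian on the hyperplane orthogonal to the gradient. Given the gradient, local recovery of the Newton direction to arbitrary accuracy takes exactly $n(n+1)/2-\nu(n-\nu-2)$ function values. For balanced inertia this is about half of what the Hessian takes.

When any number of Hessian-vector products is also allowed, we determine the number of function values to within $3\nu$. In particular, $n-\nu$ products and $4\nu$ values suffice, whereas products alone must number $n$. The lower bounds hold for randomized methods and arbitrary adaptive linear measurements. They rest on a refinement of Gerstenhaber's theorem for self-adjoint operators.

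**Keywords:** Newton Direction, Hessian-Vector Products, Quadratic Interpolation, Saddle Points, Oracle Complexity, Nilpotent Matrices.

## 1 Introduction

Suppose that a stationary point of a smooth function $f:\mathbb R^n\to\mathbb R$ is sought, for instance the solution of a minimax problem. At the current point $x$ we know $f(x)$ and $g=\nabla f(x)\ne0$, and we want the Newton direction
$$d=-\nabla^2f(x)^{-1}g .$$
Further information comes from function values $f(y)$ and from products $\nabla^2f(x)v$.

### 1.1 Literature review

Song and Vicente [13] proposed two ways of combining these sources. One recovers the Hessian from a single product and $n(n-1)/2$ values. The other recovers the Newton direction itself, but in the determined case it uses $n$ products, which also determine the Hessian.

For nonsymmetric systems, the methods of Brown [3] and Brent [2] need only about $n^2/2$ scalar evaluations per step, and Rabin [12] proved a matching bound for scalar products with the rows of the matrix. For a symmetric matrix this count is no saving.

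Yao [14] showed that exact minimization of a quadratic takes of the order of $n^2$ values. Dorn et al. [5] recently proved lower bounds of this order for randomized approximate methods, including methods for quadratic saddle-point problems. Their bounds match the cost of recovering all coefficients up to large constant factors, which leaves open whether all coefficients are needed. Lower bounds for matrix-vector products alone are given in [1, 4].

Directions of zero curvature appear in Luenberger's hyperbolic pairs [9] and in the antitriangular factorization [10]. Our elimination step uses the same algebra, with the purpose of leaving part of the matrix unread. On the algebraic side, Gerstenhaber [8] bounded the dimension of a linear space of nilpotent matrices. The self-adjoint version is due to Meshulam and Radwan [11] over $\mathbb C$ and to de Seguins Pazzis [6] for a general Witt index.

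### 1.2 The contribution of the paper

We show that the cost of the Newton direction depends on the inertia of the Hessian. Let $\nu$ be the smaller of the numbers of positive and negative eigenvalues of the Hessian restricted to $g^\perp$, so that $2\nu\le n-1$. Write $T(k)=k(k+1)/2$ for $k\ge0$ and $T(k)=0$ for $k<0$. For $0\le q\le n$ set
$$P=T(n-\nu-q)+T(\nu-q)+2\max\{\nu-q,0\},\qquad t=\min\{q,\nu,n-q\}.\tag{1}$$
Given $q$ products, the Hessian takes $T(n-q)$ function values, since this is the dimension of the space of symmetric matrices annihilating $q$ independent vectors. We prove that the Newton direction takes between $P+t$ and $P+4t$. The count is therefore exact when $q=0$.

For $\nu=0$ the two costs coincide. Our subject is the case $\nu>0$, illustrated below for $n=101$ and $\nu=50$.

| Products $q$ | 0 | 1 | 25 | 51 |
|---|---|---|---|---|
| Values for the Hessian | 5151 | 5050 | 2926 | 1275 |
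| Values for the Newton direction | 2701 | 2599–2602 | 751–826 | 50–200 |

Section 2 presents the recovery method. Section 3 proves the lower bound, and Section 4 discusses what remains open. We write $\mathbb S^n$ for the real symmetric matrices, and a subscript $\mathbb C$ for complexification. Forms are always extended bilinearly to complex vectors.

## 2 Newton direction recovery from directions of zero curvature

Fix $x$, $f(x)$, and $g\neq 0$, and consider first the quadratics
$$f(x+s)=f(x)+g^\top s+\tfrac12Q(s),\qquad Q(s)=s^\top Hs,\quad H\in\mathbb S^n.$$
A function value is equivalent to a value of $Q$. A *$(p,q)$-scheme* requests at most $p$ values and $q$ products, in any order, and returns a vector $\hat d$. Its requests and output are Borel functions of the earlier answers.

Call $H$ *admissible* if it is nonsingular and $g^\top H^{-1}g\ne0$. The form $Q$ is then nondegenerate on $g^\perp$, and $\nu$ is constant near $H$. Given an admissible $H_0$, such as a previous model Hessian, let $p^*(q)$ be the least $p$ with the following property:

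> There is a ball $\mathcal B$ centered at $H_0$ such that, for every $\varepsilon>0$, some $(p,q)$-scheme achieves $\|\hat d+H^{-1}g\|\le\varepsilon$ for all $H\in\mathcal B$.

The ball is fixed before $\varepsilon$, so $H_0$ supplies only rough information.

### 2.1 Newton direction recovery

For now, suppose that both $Q(s)$ and mixed quantities $u^\top Hs$ can be read at unit cost. Two vectors are *conjugate* if $u^\top Hs=0$.

A *problem of size $k$* consists of a subspace $S$ with basis $s_1,\dots,s_{k-1}$, on which $Q$ is nondegenerate, and a vector $e\notin S$. Its solution is the unique $v\in e+S$ conjugate to $S$. If $k=1$, then $v=e$.

We start from $S=g^\perp$ and $e=g/\|g\|$. For this problem $Hv$ is a nonzero multiple of $g$, so one final reading gives
$$d=-\frac{g^\top v}{Q(v)}\,v.\tag{2}$$
There are two ways of reducing the size.

**Ordinary step.** Choose the basis so that $Q(s_1)\ne0$. Read $Q(s_1)$, and read $s_1^\top Hs$ for each $s\in\{s_2,\dots,s_{k-1},e\}$. Replace each such $s$ by $s-(s_1^\top Hs/Q(s_1))s_1$, and drop $s_1$. This gives a problem of size $k-1$ with the same solution. The cost is $k$ readings, or the single product $Hs_1$. We count the final reading in (2) as an ordinary step of size $1$.

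**Isotropic step.** If $Q$ is indefinite on $S$, choose the basis so that $Q(s_1)>0>Q(s_2)$.

1. Read $Q(s_1)$, $Q(s_2)$, and $Q(s_1+s_2)$. These determine $Q$ on the plane spanned by $s_1,s_2$. Let $\tau$ be the positive root of $Q(s_1+\tau s_2)=0$ and set $u=s_1+\tau s_2$. The root is simple, so we may define $w=s_2/(u^\top Hs_2)$. Then $Q(u)=0$ and $u^\top Hw=1$.
2. For each $s\in\{s_3,\dots,s_{k-1},e\}$, read $u^\top Hs$ and replace $s$ by $s-(u^\top Hs)w$. Dropping $s_1,s_2$ leaves a subspace $S'$ and a vector $e'$, both conjugate to $u$.
3. Find the solution $v'$ of the problem $(S',e')$ of size $k-2$.
4. Read $w^\top Hv'$ and return $v=v'-(w^\top Hv')u$.

The map $s\mapsto s-(w^\top Hs)u$ preserves $Q$ on $S'$ and sends $S'$ onto the conjugate complement of $\operatorname{span}\{u,w\}$ in $S$. Hence $Q$ is nondegenerate on $S'$, with one eigenvalue of each sign fewer than on $S$.

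Both $v'$ and $u$ are conjugate to $u$ and to $S'$, so $v$ is too. Item 4 makes $v$ conjugate to $w$. Thus $v$ solves the problem of size $k$. Apart from item 3, the cost is $k+2$ readings, or four readings and the product $Hu$.

**Remark 2.1.** Two ordinary steps would cost $2k-1$ readings. The saving of $k-3$ arises because $w^\top Hs$ is never read for $s\in S'$.

### 2.2 Recovery cost in the general case

Polarization would spend two new function values on each mixed reading. One value is enough here, because the curvature of one of the two vectors is always known already.

**Theorem 2.1.** *Let $H_0$ be admissible, and let $P,t$ be given by (1). There are a ball $\mathcal B$ centered at $H_0$ and $(P+4t,q)$-schemes, indexed by a sampling radius $\Delta$, such that*
$$\|\hat d+\nabla^2f(x)^{-1}g\|=\mathcal O(\sqrt\Delta)\qquad(\Delta\to0)$$
*for every $f$ with $\nabla f(x)=g$, $\nabla^2f(x)\in\mathcal B$, and Lipschitz continuous Hessian. The estimate is uniform given a bound on the Lipschitz constant.*

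**Proof.** We first count readings. Starting from size $k$, a sequence of $\beta$ isotropic steps followed by ordinary steps costs
$$F(k,\beta)=T(k-\beta)+T(\beta)+2\beta,$$
because $F(k,0)=T(k)$ and $F(k,\beta)-F(k-2,\beta-1)=k+2$.

If $q\le\nu$, then $t=q$. Take $\nu$ isotropic steps, using products in the first $q$. This requires $4q+F(n-2q,\nu-q)=P+4t$ readings.

If $q>\nu$, take $t$ isotropic steps, all with products. Use the other $q-t\le n-2t$ products in the first ordinary steps. This requires $4t+T(n-q-t)=P+4t$ readings.

Next, run the procedure on $H_0$ and freeze the matrices used to change basis before each step. The conditions on $Q(s_1)$ and $Q(s_2)$ are open. Hence all requests and the output are smooth functions of the earlier answers, near the answers for $H_0$. Choose a closed ball $\mathcal B$ so small that the exact answers for every $H\in\mathcal B$ stay inside this region.

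It remains to implement the readings for $H=\nabla^2f(x)$. For bounded $s$, one function value gives
$$\widetilde Q(s)=\frac{2}{\Delta^2}\big(f(x+\Delta s)-f(x)-\Delta g^\top s\big)=Q(s)+\mathcal O(\Delta).$$
Every mixed reading has the form $a^\top Hs$, where $a$ is the vector $s_1$ of an ordinary step or one of the vectors $u,w$ of an isotropic step. In either case we already have a number $\kappa=Q(a)+\mathcal O(\Delta)$. Earlier errors do not affect this estimate, since it comes from direct readings on the line or plane containing the vector $a$ actually computed. With $h=\sqrt\Delta$, one new value gives
$$\frac{\widetilde Q(a+hs)-\kappa}{2h}=a^\top Hs+\mathcal O(h+\Delta/h)=a^\top Hs+\mathcal O(\sqrt\Delta).$$
Thus each request is answered with error $\mathcal O(\sqrt\Delta)$. By smoothness and induction over the finitely many requests, every computed quantity is within $\mathcal O(\sqrt\Delta)$ of its value in the exact run. $\square$

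### 2.3 Recovery cost when a convex-concave splitting is known

In a strongly convex-concave problem, directions of both signs of curvature are available in advance. No reference matrix is then needed, and a variant of the method is exact on quadratics.

**Theorem 2.2.** *Let $\mathbb R^n=V_+\oplus V_-$ be a known splitting, with dimensions $n_+\ge n_-\ge1$. There is a $(3n_--3,\;n_++1)$-scheme that returns $-H^{-1}g$ for every $H$ that is positive definite on $V_+$ and negative definite on $V_-$.*

**Proof.** Such an $H$ is nonsingular. Suppose that $0\le j\le n_--2$ and that we have independent vectors $u_1,\dots,u_j\in g^\perp$ with known products and with $u_i^\top Hu_l=0$ for all $i,l$.

Choose nonzero $s_\pm\in V_\pm$ orthogonal to $g,Hu_1,\dots,Hu_j$. Three values give a nonzero $u_{j+1}\in\operatorname{span}\{s_+,s_-\}$ with $Q(u_{j+1})=0$. This plane is nondegenerate and conjugate to $u_1,\dots,u_j$, so $u_{j+1}$ is independent of them. Request $Hu_{j+1}$.

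After $n_--1$ rounds, let $K$ be the orthogonal complement of the products obtained. It has dimension $n_++1$ and contains every $u_i$. It also contains $d$, since $u_i^\top Hd=-u_i^\top g=0$. Complete the $u_i$ to a basis of $K$ and request the remaining products. The equation $Hd=-g$ can now be solved in $K$. $\square$

## 3 A lower bound for Newton direction recovery

The Hessians compatible with the answers to a scheme form an affine space. We show that, for generic answers, a common Newton direction forces the determinant to be constant on this space. Its directions then form a space of nilpotent operators, and they include no matrix of rank one. We begin by bounding the dimension of such spaces.

### 3.1 Spaces of nilpotent operators

Let $V$ be a real space of dimension $m$ with a nondegenerate symmetric form $\langle\cdot,\cdot\rangle$. Its *Witt index* $b$ is the smaller of its numbers of positive and negative eigenvalues. In this subsection, orthogonality refers to this form.

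A *nilpotent space* is a linear space $\mathcal N$ of self-adjoint nilpotent operators on $V$. By [6, Theorem 1.7(a)],
$$\dim\mathcal N\le b(m-b).\tag{3}$$
Write $u\cdot v$ for the operator $z\mapsto\langle u,z\rangle v+\langle v,z\rangle u$. Let $\rho(\mathcal N)$ be the dimension of the algebraic cone
$$R(\mathcal N)=\{y\in V_{\mathbb C}:\ y\cdot y\in\mathcal N_{\mathbb C}\}.$$
Thus $\rho(\mathcal N)=0$ exactly when $\mathcal N_{\mathbb C}$ has no element of rank one.

Using (3) alone would miss the exact count for $q=0$ by $\nu$. The next theorem removes that loss. Its proof borrows the reduction modulo an isotropic vector from [6], and a Schur complement argument going back to Flanders [7].

**Theorem 3.1.** *Every nilpotent space satisfies $\dim\mathcal N\le b(m-b-1)+\rho(\mathcal N)$.*

**Proof.** We use induction on $b$. The claim is trivial if $\mathcal N=0$, which by (3) covers $b=0$. Assume $b\ge1$ and $\mathcal N\ne0$.

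Let $u\in V$ be any nonzero vector with $\langle u,u\rangle=0$. The elements of $\mathcal N$ that annihilate $u$ induce a nilpotent space $\overline{\mathcal N}$ on $u^\perp/\mathbb Ru$. This quotient has dimension $m-2$ and Witt index $b-1$.

A self-adjoint operator whose bilinear form vanishes on $u^\perp\times u^\perp$ equals $u\cdot v$ for a unique $v$. If it lies in $\mathcal N$, its trace $2\langle u,v\rangle$ is zero, so it annihilates $u$. Therefore
$$\dim\mathcal N=\dim\mathcal Nu+\dim L+\dim\overline{\mathcal N},\qquad L=\{v\in V:u\cdot v\in\mathcal N\}.\tag{4}$$

The identity $\det(I+Y)=1$ extends from $\mathcal N$ to $\mathcal N_{\mathbb C}$. Hence $G=(I+Y)^{-1}$ is a polynomial function of $Y\in\mathcal N_{\mathbb C}$, and
$$\det(I+\sigma XG)=1\qquad(X,Y\in\mathcal N_{\mathbb C},\ \sigma\in\mathbb C).\tag{5}$$

*Case 1: some nonzero $u\in V$ satisfies $\langle u,Gu\rangle=0$ for all $Y$.*

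Taking $Y=0$ shows that (4) applies to $u$. Put $M=(\mathbb Ru+\mathcal Nu)^\perp$. Nilpotency gives $u\notin\mathcal Nu$, so $\dim M=m-1-\dim\mathcal Nu$. We claim that, for $y,v\in V_{\mathbb C}$,
$$X=y\cdot y+u\cdot v\in\mathcal N_{\mathbb C}\quad\Longrightarrow\quad v\in M_{\mathbb C}.\tag{6}$$
Differentiating $\langle u,Gu\rangle=0$ along $X$ gives
$$0=\langle Gu,XGu\rangle=2\langle y,Gu\rangle^2 .$$
It follows that $XGu=\langle v,Gu\rangle u$. By (5), $XG$ is nilpotent, so $\langle v,Gu\rangle=0$ for all $Y$. The terms of degrees zero and one in $Y$ give (6).

Taking $y=0$ in (6) shows that $L\subseteq M$. Thus $\mathcal N$ has codimension $c=\dim M-\dim L$ in $\mathcal N+u\cdot M$.

Let $\widetilde R$ be the preimage of $R(\overline{\mathcal N})$ in $(u^\perp)_{\mathbb C}$. It is a cone of dimension $\rho(\overline{\mathcal N})+1$. For $y\in\widetilde R$, some element of $\mathcal N_{\mathbb C}$ annihilates $u$ and induces the same operator on the quotient as $y\cdot y$. This element has the form $y\cdot y+u\cdot v$. By (6), $y\cdot y\in(\mathcal N+u\cdot M)_{\mathbb C}$.

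Consequently, $c$ homogeneous quadratic equations cut $R(\mathcal N)\cap\widetilde R$ out of $\widetilde R$. Each lowers the dimension of a complex cone by at most one, so
$$\rho(\mathcal N)\ge\rho(\overline{\mathcal N})+1-c.$$
Now (4) and the induction hypothesis yield
$$\dim\mathcal N\le(m-1-c)+(b-1)(m-b-2)+\rho(\overline{\mathcal N})\le b(m-b-1)+\rho(\mathcal N).$$

*Case 2: there is no such vector.*

Suppose that $u\cdot v\in\mathcal N$ for nonzero $u,v\in V$. Then (5) reads
$$(1+\sigma\langle u,Gv\rangle)^2-\sigma^2\langle u,Gu\rangle\langle v,Gv\rangle=1 .$$
It follows that one of the polynomials $\langle u,Gu\rangle$, $\langle v,Gv\rangle$ is zero, which is excluded. Hence $L=0$ in (4) for every choice of $u$.

Take $X\in\mathcal N$ of maximal rank $k$, so that $0<k<m$. Choose a nonzero $u\in\ker X\cap\operatorname{range}X$. It satisfies $\langle u,u\rangle=0$. Choose a basis in which the bilinear form of $X$ has matrix $\operatorname{diag}(J,0)$, with $J$ nonsingular of order $k$. Then $u=(0,\xi)$.

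Let $Y_{ij}$ be the blocks of the bilinear form of $Y\in\mathcal N$. Since $X+\sigma Y$ has rank at most $k$,
$$\sigma Y_{22}-\sigma^2Y_{12}^\top(J+\sigma Y_{11})^{-1}Y_{12}=0$$
for small $\sigma$. Thus $Y_{22}=0$ and $Y_{12}^\top J^{-1}Y_{12}=0$. The vectors $Y_{12}\xi$ therefore form a space isomorphic to $\mathcal Nu$ on which the nondegenerate form $J^{-1}$ vanishes. This gives $\dim\mathcal Nu\le k/2<m-b$.

Applying (3) to $\overline{\mathcal N}$ in (4), we obtain
$$\dim\mathcal N\le(m-b-1)+(b-1)(m-b-1)=b(m-b-1).\qquad\square$$

Hessian-vector products will impose a common kernel on $\mathcal N$. The following consequence accounts for it.

**Corollary 3.1.** *Suppose that $\rho(\mathcal N)=0$ and that $\mathcal N$ annihilates a subspace $U\subseteq U^\perp$ of dimension $j$. Then $\dim\mathcal N\le b(m-b-1)-\binom j2$.*

**Proof.** Choose a basis $u_1,\dots,u_j$ of $U$ and vectors $w_l$ with $\langle u_i,w_l\rangle=\delta_{il}$. Set
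$$\mathcal N'=\mathcal N+\operatorname{span}\{u_i\cdot w_l:i<l\}.$$
The action on $U$ determines the coefficients of the added operators. Hence $\dim\mathcal N'=\dim\mathcal N+\binom j2$, and the elements of $\mathcal N'$ that annihilate $U$ are those of $\mathcal N$. The same holds after complexification.

Every element of $\mathcal N'$ preserves $U$ and $U^\perp$. It is strictly triangular on $U$, acts on $V/U^\perp$ by the transposed matrix, and acts on $U^\perp/U$ as an element of $\mathcal N$. It is therefore nilpotent.

An operator $y\cdot y$ that preserves $U_{\mathbb C}$ has $y\in U_{\mathbb C}$ or $y\perp U_{\mathbb C}$. In both cases it annihilates $U$. Hence $\rho(\mathcal N')=0$, and Theorem 3.1 applied to $\mathcal N'$ gives the bound. $\square$

### 3.2 The Hessians compatible with the data

Let $\mathcal A\subseteq\mathbb S^n$ be an affine space with direction space $N$. Let $Z(\mathcal A)$ be the span of the vectors $z\in\mathbb C^n$ with $zz^\top\in N_{\mathbb C}$. Call $\mathcal A$ *regular* if both of the following hold.

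* **(a)** The set $\Sigma=\{H\in\mathcal A_{\mathbb C}:\det H=0,\ \operatorname{adj}(H)g=0\}$ is empty or has codimension at least two in $\mathcal A_{\mathbb C}$.
* **(b)** For some nonsingular $H\in\mathcal A_{\mathbb C}$, the form $H^{-1}$ is nondegenerate on $Z(\mathcal A)$.

A measurement is chosen before its answer is known. For this reason, no scheme can destroy regularity except on exceptional answers.

**Theorem 3.2.** *The space $\mathbb S^n$ is regular. Moreover, every regular $\mathcal A$ has the following properties.*

1. *If $\ell$ is a real linear functional that is not constant on $\mathcal A$, then $\mathcal A\cap\{\ell=\tau\}$ is regular for all but finitely many $\tau\in\mathbb R$.*
2. *If one vector $d$ satisfies $Hd=-g$ for all $H\in\mathcal A$, then $\det H$ is constant on $\mathcal A_{\mathbb C}$ and $N_{\mathbb C}$ has no element of rank one.*

**Proof.** The singular complex symmetric matrices form an irreducible hypersurface, being the image of $C\mapsto CC^\top$ on $\mathbb C^{n\times(n-1)}$. This hypersurface contains $I-gg^\top/\|g\|^2$, which is not in $\Sigma$. Hence $\mathbb S^n$ satisfies (a). It satisfies (b) with $H=I$.

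Now let $\mathcal A$ be regular. We first show that (b) remains true when $Z(\mathcal A)$ is replaced by any subspace $Z'\subseteq Z(\mathcal A)$.

Let the columns of $C$ be a basis of $Z'$. In the nonempty open set of matrices satisfying (b), choose $H$ to maximize the rank of $\Gamma=C^\top H^{-1}C$. Suppose that $\Gamma a=0$ with $a\ne0$. By (b), there is a $z$ with $zz^\top\in N_{\mathbb C}$ and $z^\top H^{-1}Ca\ne0$. Then $w=C^\top H^{-1}z$ is outside the range of $\Gamma$, since $w^\top a\ne0$.

For small $\sigma\ne0$, the matrix $H+\sigma zz^\top$ stays in the open set. By the Sherman–Morrison formula, it replaces $\Gamma$ by
$$\Gamma-\frac{\sigma}{1+\sigma z^\top H^{-1}z}\,ww^\top .$$
This matrix has larger rank, a contradiction. So $\Gamma$ is nonsingular.

*Property 1.* Discard the finitely many $\tau$ for which $\ell\equiv\tau$ on an irreducible component of $\Sigma$. Every other slice either misses a given component or lowers its dimension by one. Thus (a) persists.

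All slices have the same direction space, and hence the same associated subspace $Z'\subseteq Z(\mathcal A)$. We have shown that the polynomial $\det H\cdot\det(C^\top\operatorname{adj}(H)C)$ is nonzero on $\mathcal A_{\mathbb C}$. It vanishes identically on only finitely many parallel slices, so (b) persists as well.

*Property 2.* We have $\operatorname{adj}(H)g=-\det(H)\,d$ on $\mathcal A_{\mathbb C}$. Thus $\Sigma$ is the entire zero set of the determinant, which by (a) must be constant.

Suppose that $0\ne zz^\top\in N_{\mathbb C}$. Taking $Z'=\mathbb Cz$ above gives a nonsingular $H\in\mathcal A_{\mathbb C}$ with $z^\top H^{-1}z\ne0$. Then $\det(H+\sigma zz^\top)=\det H\,(1+\sigma z^\top H^{-1}z)$ is not constant, a contradiction. $\square$

We can now bound how much of the Hessian may remain unknown.

**Corollary 3.2.** *Let $\mathcal A$ be regular and contain an admissible matrix $H$, with associated numbers $\nu,P,t$. Suppose that $N$ annihilates a subspace of dimension $q$, and that one vector $d$ solves the Newton equation for every matrix in $\mathcal A$. Then*
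$$T(n-q)-\dim N\ge P+t .$$

**Proof.** Use the form $\langle u,v\rangle=u^\top Hv$. The operators $H^{-1}E$, $E\in N$, are self-adjoint and annihilate $d$. By Theorem 3.2 they are nilpotent, since $\det(I+\sigma H^{-1}E)=1$.

They preserve the conjugate complement $V=g^\perp$ of $d$, and admissibility gives $\mathbb R^n=V\oplus\mathbb Rd$. Restriction to $V$ therefore preserves ranks. It produces a nilpotent space $\mathcal N$ with $\dim\mathcal N=\dim N$ and $\rho(\mathcal N)=0$.

If $q=0$, Theorem 3.1 gives $\dim N\le\nu(n-\nu-2)=T(n)-P$, as required.

Let $q\ge1$ and $r=n-q$. The space $\mathcal N$ annihilates some $W\subseteq V$ of dimension $q-1$. Write $W=U\oplus W_1$, where $U$ is the radical of the form on $W$, and put $j=\dim U\le q-1$. Then $W_1$ is nondegenerate. Its conjugate complement in $V$ contains $U$, has dimension $r+j$, and has a Witt index $b$ with $j\le b\le\nu$. Also $b\le r$, because $2b\le r+j$.

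Applying Corollary 3.1 on this complement gives
$$T(r)-\dim N\ \ge\ T(r)-b(r+j-b-1)+\binom j2\ =\ T(r-b)+T(b-j)+b\ \ge\ \phi(b),$$
where $\phi(b)=T(r-b)+T(b-q+1)+b$.

If $r\le\nu$, then $P=0$ and $t=r$, while $\phi(b)\ge(r-b)+b=r$.

If $r>\nu$, then for $0\le i<\nu$,
$$\phi(i+1)-\phi(i)=\max\{i+1-r,\ 2i+3-n\}\le0 .$$
Hence $\phi(b)\ge\phi(\nu)$. Finally, $\phi(\nu)=P+q+1$ if $q\le\nu$, and $\phi(\nu)=P+\nu$ if $q>\nu$. Both are at least $P+t$. $\square$

### 3.3 The lower bound for approximate recovery

Theorem 2.1 obtains the Newton direction as a limit. The lower bound must therefore cover limits of schemes as well as exact schemes.

**Theorem 3.3.** *Let $\mathcal B$ be a closed ball of admissible matrices, and let $p<P+t$. Then*
$$\sup_{(p,q)\text{-schemes}}\operatorname{vol}\{H\in\mathcal B:\|\hat d+H^{-1}g\|\le\varepsilon\}\longrightarrow0\qquad(\varepsilon\to0).$$
*This remains true if each function value may be replaced by an arbitrary linear functional of $H$.*

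**Proof.** Corollary 3.2, applied to a single matrix, shows that $p<T(n-q)$.

We first put each scheme in a normal form. Add products at the end until the multiplied vectors span a space $W$ of dimension $q$. The unobserved directions $N$ then have codimension at most $p$ in $\{E\in\mathbb S^n:EW=0\}$. Add scalar measurements until
$$\dim N=T(n-q)-p.\tag{7}$$
Split products into scalar measurements, omit those dependent on earlier ones, and orthonormalize the rest.

Every run now passes through affine spaces of codimensions $0,1,\dots,K$, where $K=T(n)-T(n-q)+p$. Each is a slice $\{\operatorname{tr}(BH)=\tau\}$ of its predecessor. The matrix $B$ has unit Frobenius norm, lies in the direction space of the predecessor, and is chosen before $\tau$ is known. The output is constant on the last space.

Take any sequence of schemes and tolerances $\varepsilon_i\to0$, with success sets $\Omega_i\subseteq\mathcal B$. We prove the following claim by downward induction on $k$.

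> If $\mathcal A_i$ is a space of codimension $k$ reached by the $i$-th scheme, and $\mathcal A_i$ converges to a regular space $\mathcal A$, then the volume of $\Omega_i\cap\mathcal A_i$ within $\mathcal A_i$ tends to zero.

Convergence is in the affine Grassmannian. The case $k=0$ proves the theorem. Since the sequence is arbitrary, it suffices to prove the claim along a subsequence.

Let $k=K$. We may assume that every $\Omega_i\cap\mathcal A_i$ is nonempty, so the outputs are bounded. Pass to a subsequence along which the outputs converge to a vector $d$ and the spaces $W$ converge. The limit $\mathcal A$ meets $\mathcal B$. Its direction space satisfies (7) and annihilates a subspace of dimension $q$.

Since $p<P+t$, Corollary 3.2 shows that $\{H\in\mathcal A:Hd=-g\}$ is a proper affine subspace of $\mathcal A$. By compactness, the sets $\Omega_i\cap\mathcal A_i$ eventually lie within any given distance $\delta$ of its intersection with $\mathcal B$. Their volumes are then $\mathcal O(\delta)$, which proves the claim for $k=K$.

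Let $k<K$. Pass to a subsequence along which the next measurement matrices $B_i$ converge to $B$. This is a unit matrix in the direction space of $\mathcal A$, and for every $\tau$,
$$\mathcal A_i\cap\{\operatorname{tr}(B_iH)=\tau\}\longrightarrow\mathcal A\cap\{\operatorname{tr}(BH)=\tau\}.$$
By Theorem 3.2, the limit is regular for all but finitely many $\tau$. For those regular limits, the induction hypothesis shows that the volume of $\Omega_i$ in the slice tends to zero. These volumes are uniformly bounded and vanish outside a bounded interval of $\tau$. Fubini's theorem and dominated convergence complete the induction. $\square$

Randomization does not avoid this bound. A randomized scheme that succeeds with probability at least $\delta>0$ for every $H\in\mathcal B$ has, by Fubini's theorem, a realization that succeeds on a fraction at least $\delta$ of $\mathcal B$. For fixed $\delta$, this is impossible once $\varepsilon$ is small.

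Theorems 2.1 and 3.3 together give the announced result.

**Corollary 3.3.** *For every admissible $H_0$ and every $0\le q\le n$,*
$$P+t\ \le\ p^*(q)\ \le\ P+4t .$$
*In particular,*
$$p^*(0)=\frac{n(n+1)}2-\nu(n-\nu-2).$$
*Moreover, $\nu\le p^*(n-\nu)\le4\nu$, and $p^*(q)>0$ whenever $q<n$.*

## 4 Final remarks

For $n\ge4$ and admissible Hessians, the Newton direction takes fewer function values than the Hessian exactly when the level surface through $x$ has principal curvatures of both signs. When the signs are balanced, a linear number of function values can also replace about half of the Hessian-vector products. The values locate directions of zero curvature, and a product along such a direction eliminates two variables.

The count is exact when $t=0$. In the other cases a gap of $3t$ values remains, and we have not closed it. The lower bound also gives no explicit tolerance below which recovery fails.

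The results concern information in exact arithmetic, and no numerical experiments were performed. The differences used in Theorem 2.1 are sensitive to noise, so a practical implementation would need a stability analysis and a rule for choosing well-conditioned planes in the isotropic steps.
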